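\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf #1.}\ }
\newcommand{\E}{\mathbf E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Fast Exact Bayesian Inference for\\ Continuous Densities on Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian prediction from i.i.d.\ data on the unit interval. Hutter's mixture over infinitely many dyadic trees admits fast exact inference, but its densities are step functions, and he asked for a continuous piecewise linear version. We give one, with balanced trees of unbounded depth and Dirichlet weights. For $n$ distinct points with smallest gap $\Delta$, the evidence is computed exactly in $O(n\log n\log(2/\Delta))$ arithmetic operations. This is $O(n\log^2n)$ in expectation if the true density is square integrable. Predictive densities and exact posterior draws are equally cheap. For $C^{r-1}$ splines of any fixed degree $r\ge2$ the cost is $O(n^{r+1}\log n\log(2/\Delta))$. For densities bounded away from zero with unknown H\"older smoothness $\alpha\le r+1$, the posterior converges at the minimax Hellinger rate up to a logarithmic factor.
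\end{abstract}

\section{INTRODUCTION}

\paradot{Inference}
Let $D=(x^1,\dots,x^n)$ be an i.i.d.\ sample from an unknown density on $\Gamma=[0,1)$. Once a prior over densities $q$ is chosen, the central object is the evidence $p(D)$, the prior mean of the likelihood $q(D)=\prod_iq(x^i)$. Prediction reduces to it, since $p(x|D)=p(D,x)/p(D)$. For most non-parametric priors it can only be approximated.

\paradot{Tree mixtures}
Hutter \cite{H04,H09} found an exception. In his prior each dyadic cell is either left uniform or split, with probability $\frac12$ each and with no bound on the depth. He computes the evidence exactly in $O(n\log(2/\Delta))$ operations, where $\Delta$ is the smallest distance between data points. Optional P\'olya trees \cite{WM} extend this construction. With depth-dependent splitting probabilities they attain near-minimax rates for smoothness $\alpha\le1$ \cite{CR}. These priors produce step functions, and their recursions rely on independence of subtrees. The paper \cite{H04} ends with the challenge of passing to continuous piecewise linear densities on $[0,1)$, where this independence is lost.

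\paradot{Smoother model classes}
Dirichlet mixtures of Bernstein polynomials \cite{Pe}, mixtures of triangular densities \cite{PM}, B-spline series \cite{SG}, and ensembles of shifted P\'olya trees \cite{Ra} are smoother alternatives. The last two adapt to smoothness above one up to logarithmic factors, and block priors \cite{GZ} remove these factors. The obstacle is computation. The closest result we know is that of Shen and Ghosal \cite[Section 3.3]{SG}. For B-splines of degree $r$ they write the posterior mean explicitly, as an infinite series over the dimension whose terms each take of order $(r+1)^{n+1}$ steps.

\paradot{Exact integration of mixtures}
For a fixed number of mixture components, one can expand the likelihood and collect terms with equal counts \cite{LSX,RM}. The cost is exponential in the number of components. Maennel \cite{Mae} allows many components if the graph joining observations that share a component has small treewidth. In a tree mixture the number of components is unbounded, and on coarse trees that graph has cliques of size proportional to $n$. We combine the collection of counts with a left-to-right sum over partitions, as used in change point models \cite{Fe}.

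\paradot{Our spline tree model}
We toss Hutter's fair coins, but forbid a split that would make a leaf less than half as long as an adjacent one. The density is a Dirichlet mixture of the B-splines of degree $r\ge1$ on the resulting leaves. The prior does not depend on $n$, and $r$ is its only parameter. We prove two things about it.

First, inference from distinct data points is exact and fast (Theorem~\ref{thAlg}). For $r=1$, the continuous piecewise linear case, it takes $O(n\log n\log(2/\Delta))$ arithmetic operations. So Hutter's challenge can be met at the cost of one factor $\log n$. For each fixed $r\ge2$ the first factor $n$ becomes $n^{r+1}$.

Second, the posterior converges in Hellinger distance at rate $(\log n/n)^{\alpha/(2\alpha+1)}$ for densities bounded away from zero with smoothness $\alpha\le r+1$ (Theorem~\ref{thRate}). The smoothness may be spatially inhomogeneous. Rates of this form are known for other priors. The new point is that they are attained together with exact inference, in nearly linear expected time when $r=1$ and $\alpha\le2$.

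Our prior is not scale invariant, unlike Hutter's. Section~\ref{secDisc} lists the other limitations.

\paradot{Contents}
Section~\ref{secModel} defines the model. Section~\ref{secQI} derives recursions for mixtures over finitely many trees. Section~\ref{secIT} shows that the infinite mixture reduces exactly to a finite one. Section~\ref{secRate} proves convergence, Section~\ref{secAlg} presents the algorithm and its cost, and Section~\ref{secDisc} concludes. Constants in $O(\cdot)$ may depend on $r$.

\section{THE SPLINE TREE MODEL}\label{secModel}

\paradot{Hierarchical partitioning}
A \emph{cell} of level $l=l(J)$ is an interval $J=[k2^{-l},(k+1)2^{-l})\subseteq\Gamma$ with $k$ an integer. Its halves $J0$ and $J1$ are its children. Its \emph{neighbors} are the at most two adjacent cells of the same level. The \emph{prerequisites} of $J$ are the parents of $J$ and of its neighbors. The root $\Gamma$ has none. A family of cells is \emph{closed} if it contains all prerequisites of its members. Unions and intersections of closed families are closed.

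We identify a tree with its set $S$ of split cells. So a tree is a family that contains the parent of each non-root member. The leaves $J_1,\dots,J_K$ of a finite tree, numbered from the left, partition $\Gamma$, and $K=|S|+1$. The tree is \emph{balanced} if the levels of adjacent leaves differ by at most one. This condition comes from mesh generation \cite{BEG}.

\paradot{The prior over trees}
Give each cell an independent fair coin and build $S$ level by level. A cell is \emph{eligible} if all its prerequisites are in $S$. It joins $S$ if it is eligible and its coin shows heads. Hutter's rule is the same, with the parent as the only prerequisite.

\begin{lemma}\label{lemTree}
\begin{enumerate}
\item[(i)] A finite tree is closed if and only if it is balanced. A leaf is eligible if and only if no adjacent leaf is longer.
\item[(ii)] $S$ is finite almost surely, and $P[K>4k]\le e^{-k/128}$ for integers $k\ge1$.
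\item[(iii)] Let $F$ be closed. Then $S\cap F$ depends only on the coins in $F$. For a finite closed $S'\subseteq F$ with leaves $J_i$,
\begin{equation}\label{eqPrior}
P[S\cap F=S']=2\prod_ia_i,\qquad
a_i=\begin{cases}\frac14&\text{if $J_i\in F$ and no adjacent leaf is longer,}\\ \frac12&\text{otherwise.}\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $I,I'$ are adjacent leaves with $|I'|\le|I|/4$. The ancestor of $I'$ of length $|I|/2$ is split and has the unsplit cell $I$ as a prerequisite, so the tree is not closed. Conversely, suppose $J$ is split and the parent of one of its neighbors is not. That neighbor lies in a leaf of length at least $2|J|$ adjacent to $J$, while the leaves inside $J$ have length at most $|J|/2$. So the tree is not balanced. Finally, a leaf is ineligible exactly when one of its neighbors lies strictly inside a leaf.

(ii) Call $J00$ an offspring of $J$ if the coins of $J0$ and $J00$ show heads. Call $J01$ an offspring if the coins of $J0$, $J1$ and $J01$ show heads. Treat $J11$ and $J10$ symmetrically. Every grandchild of $J$ that lies in $S$ is an offspring of $J$, and different cells of even level use disjoint coins. Hence the members of $S$ of even level lie in a Galton--Watson tree with at most $4$ offspring and mean $\frac14+\frac18+\frac18+\frac14=\frac34$. Its size $Y$ has mean $4$. If $Y>k$, the first $k$ individuals explored have at least $k$ offspring in total. So $P[Y>k]\le e^{-k/128}$ by Hoeffding's inequality. Now use $K\le3Y+1\le4Y$.

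(iii) Eligibility of a cell in $F$ depends only on the members of $S\cap F$ one level up. By induction on the level, $S\cap F=S'$ holds exactly when all members of $S'$ show heads and all eligible leaves of $S'$ that lie in $F$ show tails. Since $S'$ has $|S'|+1$ leaves, (i) gives \eqref{eqPrior}.
\end{proof}

\paradot{The prior over densities}
Given $S$, take the endpoints of its leaves as knots, with $0$ and $1$ repeated $r+1$ times. Let $B_1,\dots,B_{K+r}$ be the B-splines of degree $r$, and put $J_i=\emptyset$ for $i\notin\{1,\dots,K\}$. We use the following standard facts \cite{dB01}. The $B_j$ are nonnegative, belong to $C^{r-1}$, sum to one, and span a space containing all polynomials of degree at most $r$. The function $B_j$ is determined by the list $(J_{j-r},\dots,J_j)$ and vanishes outside its union, which we call its support. Also
\[
w_j:=\int B_j=\frac{|J_{j-r}|+\dots+|J_j|}{r+1},\qquad\sum_jw_j=1 .
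\]
The prior is completed by
\begin{equation}\label{eqModel}
q=\sum_j\theta_j\frac{B_j}{w_j},\qquad\theta\,|\,S\sim\mathrm{Dirichlet}(w_1,\dots,w_{K+r}).
\end{equation}
These weights are the masses that a Dirichlet process gives to intervals of lengths $w_j$, as in Petrone's Bernstein prior \cite{Pe}. We call any function of the form \eqref{eqModel} with $\theta$ in the simplex a \emph{spline density on $S$}. For $r=1$ these are all continuous densities that are linear on each leaf.

\paradot{Independent coefficients}
Let $c_j$ be independent Gamma variables with shape and rate $w_j$, and put $g=\sum_jc_jB_j$. Then $G=\sum_jw_jc_j$ is standard exponential, and $(w_jc_j/G)_j$ is independent of $G$ and has the law of $\theta$. Since $g=Gq$ and $E[G^n]=n!$,
\begin{equation}\label{eqGamma}
n!\,p(D|S)=E\prod_{x\in D}g(x),\qquad E[c_j^k]=\mu_k(w_j):=\prod_{i=0}^{k-1}\Big(1+\frac i{w_j}\Big).
\end{equation}

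\paradot{Enlarged cells}
Put $\rho=2^{r+1}$ and $J^+=\{x\in[0,1]:\mathrm{dist}(x,J)\le\rho|J|\}$. We need three properties.
\begin{enumerate}
\item[(E1)] In a balanced tree, $J_{i-r},\dots,J_{i+r}\subseteq J_i^+$, because $2+\dots+2^r<\rho$. So if the support of a B-spline contains the leaf $J$, this support lies in $J^+$.
\item[(E2)] If $I$ is a prerequisite of $J$, then $J^+\subseteq I^+$. Indeed, every point of $J^+$ is within $(\rho+1)|J|\le\rho|I|$ of $I$.
\item[(E3)] A point lies in $J^+$ for at most $2\rho+2$ cells $J$ of each level.
\end{enumerate}

\section{QUANTITIES OF INTEREST}\label{secQI}

In this section $F$ is a finite closed family, and we use the model with $S\cap F$ in place of $S$. Its evidence is
\[
p_F(D)=\sum_{S'}P[S\cap F=S']\,p(D|S').
\]
Its possible leaves are among the root and the children of members of $F$. We call these cells \emph{candidates}.

\paradot{Trees as paths}
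Continuity couples sibling subtrees, so we read the leaves from left to right. A \emph{window} is a list $W=(I_{-r},\dots,I_r)$ of consecutive adjacent candidates whose successive levels differ by at most one. Where the list would run past an end of $\Gamma$, it is padded with empty sets. The \emph{center} $I_0$ is never empty. A candidate is the center of at most $3^{2r}$ windows.

A window is \emph{initial} if $I_0$ starts at $0$ and \emph{final} if $I_0$ ends at $1$. Write $W'\to W$ if $I'_{k+1}=I_k$ for $-r\le k<r$. The centers along a path from an initial to a final window form a balanced partition of $\Gamma$ into candidates. Each such partition arises from exactly one path, namely $W_i=(J_{i-r},\dots,J_{i+r})$. By Lemma~\ref{lemTree}(i), these paths correspond bijectively to the closed families $S'\subseteq F$.

A window determines the factor $a_W$ of its center in \eqref{eqPrior}. For $0\le k\le r$ it also determines the B-spline $B_{W,k}$ on $(I_{k-r},\dots,I_k)$ and its integral $w_{W,k}$. All other B-splines vanish on $I_0$. So the data in the center contribute the homogeneous polynomial
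\[
P_W(y_0,\dots,y_r)=\prod_{x\in D\cap I_0}\ \sum_{k=0}^ry_kB_{W,k}(x).
\]

\paradot{The evidence recursion}
Let $\mathcal M_{W,k}$ be the linear map on polynomials that replaces each power $y_k^u$ by $\mu_u(w_{W,k})$. It integrates out one Gamma coefficient. Define, from left to right,
\begin{equation}\label{eqRec}
\Phi_W(y_1,\dots,y_r)=a_W\,\mathcal M_{W,0}\big[P_W\Psi_W\big],\qquad
\Psi_W=\sum_{W'\to W}\Phi_{W'}(y_0,\dots,y_{r-1}),
\end{equation}
with $\Psi_W=1$ for initial windows.

\begin{lemma}\label{lemRec}
We have $n!\,p_F(D)=Z$, where $Z:=2\sum_{W\ \mathrm{final}}\mathcal M_{W,1}\cdots\mathcal M_{W,r}\Phi_W$. The degrees of $P_W$, $\Psi_W$ and $\Phi_W$ are at most the number of data points in $I_{-r}\cup\dots\cup I_0$.
\end{lemma}

\begin{proof}
We claim that $\Phi_W$ is the sum, over all paths $W_1\to\dots\to W_i=W$ of any length starting at an initial window, of
\[
a_{W_1}\cdots a_{W_i}\ E\Big[\prod_{j=1}^iP_{W_j}(c_j,\dots,c_{j+r})\ \Big|\ c_{i+1}=y_1,\dots,c_{i+r}=y_r\Big].
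\]
Here $c_1,\dots,c_i$ are independent, and $c_j$ has shape and rate $w_{W_j,0}$. The last factor does not involve $c_1,\dots,c_{i-1}$. Integrating these out of the earlier factors and summing over paths gives $\Psi_W$, by induction. The law of $c_i$ depends only on $W$, and integrating it out gives \eqref{eqRec}. This proves the claim.

At a final window, integrate out the last $r$ coefficients. By \eqref{eqPrior} and \eqref{eqGamma}, the path of $S'$ then contributes $n!\,P[S\cap F=S']\,p(D|S')$ to $Z$. For the degree bound, note that $c_i,\dots,c_{i+r}$ occur only in factors with $j\ge i-r$.
\end{proof}

\paradot{The predictive distribution}
Many points $x$ can be treated at once. Replace each $P_W$ by $P_W\cdot(1+\sum_k\varepsilon_{W,k}y_k)$, with formal variables $\varepsilon_{W,k}$, and call the result of the recursion $Z(\varepsilon)$. Every path has exactly one center containing $x$, and adding $x$ to the data multiplies its $P_W$ by $\sum_ky_kB_{W,k}(x)$. Therefore
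\begin{equation}\label{eqPred}
(n+1)!\,p_F(D,x)=\sum_{W:\,x\in I_0}\ \sum_{k=0}^rB_{W,k}(x)\,\frac{\partial Z}{\partial\varepsilon_{W,k}}(0).
\end{equation}

\paradot{Leaves}
A path visits each window at most once. Regarding the $a_W$ as variables, the posterior probability that $J$ is a leaf of $S\cap F$ is therefore
\begin{equation}\label{eqLeaf}
\frac1Z\sum_{W:\,I_0=J}a_W\frac{\partial Z}{\partial a_W}.
\end{equation}

\paradot{Tracing back}
Unrolling \eqref{eqRec} writes $Z$ as a sum of nonnegative terms, one for each path and each choice of a monomial from every $P_W$ on it. A term can be drawn with probability proportional to its value. First draw a final window and a monomial of its $\Phi_W$, according to their contribution to $Z$. Then draw a predecessor $W'$ and monomials of $\Phi_{W'}$ and $P_W$, according to their contribution to the current coefficient. Repeat until an initial window is reached, where only a monomial of $P_W$ is drawn. The probabilities telescope.

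The path drawn has the posterior law of $S\cap F$. Let $k_j$ be the total exponent of $c_j$ in the term drawn. Given the tree, expanding the likelihood into monomials shows that the posterior of $\theta$ is the mixture of the laws $\mathrm{Dirichlet}(w+k)$ over this random vector $k$.

\section{INFINITE TREES}\label{secIT}

\paradot{Motivation}
Hutter stops his recursion at cells with at most one data point. Here a split in an empty cell can change a B-spline that is positive at distant data. Balance limits how far this influence reaches, and the choice of Dirichlet parameters makes a B-spline that meets only one data point harmless.

\paradot{Separation}
Let $D$ consist of $n\ge2$ distinct points with smallest gap $\Delta$, and put $L=\log_2(2/\Delta)$. Note that $L\ge\log_2n$. Call $J$ \emph{crowded} if $J^+$ contains at least two data points. By (E2), the crowded cells form a closed family $F_D$. A crowded cell has $(2\rho+1)|J|\ge\Delta$, so its level is $O(L)$. By (E3) there are $O(n)$ crowded cells per level.

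\begin{theorem}[Exact reduction]\label{thSep}
Let $F\supseteq F_D$ be finite and closed. Then $p(D|S)=p(D|S\cap F)$ for every finite balanced tree $S$. In particular, $p(D)=p_F(D)$.
\end{theorem}

\begin{proof}
The $k$th cumulant of $c_j$ is $(k-1)!\,w_j^{1-k}$. By \eqref{eqGamma}, independence, and the moment--cumulant formula,
\begin{equation}\label{eqCum}
n!\,p(D|S)=\sum_{\mathcal P}\prod_{C\in\mathcal P}\Big[(|C|-1)!\sum_jw_j^{1-|C|}\prod_{x\in C}B_j(x)\Big],
\end{equation}
where $\mathcal P$ runs over the set partitions of $D$. This is a case of Lo's formula for Dirichlet mixtures \cite{Lo}. For $C=\{x\}$ the bracket is $\sum_jB_j(x)=1$, whatever the tree. For $|C|\ge2$ it involves only B-splines whose support contains at least two data points. Call these \emph{shared}. It suffices to show that $S$ and $S\cap F$ have the same shared B-splines.

Both trees are balanced. By (E1), every leaf in the support of a shared B-spline of either tree is crowded, and so lies in $F$. A cell of $F$ has all its ancestors in $F$, so it is a leaf of $S$ if and only if it is a leaf of $S\cap F$. Hence the list of leaves that defines a shared B-spline in one tree also occurs in the other, where it defines the same function.
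\end{proof}

The posterior of $S\cap F$ is therefore the one found in Section~\ref{secQI}. The coins outside $F$ remain fair and independent given $D$ and $S\cap F$.

\paradot{Tree height}
Let $\ell(x)$ be the level of the leaf containing $x$. Given $N$, add to $F_D$ all cells $J$ with $l(J)\le N$ and $x\in J^+$. This adds $O(N)$ cells and keeps the family closed. For $l\le N$, the cell of level $l$ containing $x$ now lies in $F$. So $P[\ell(x)=l|D]$ is given exactly by \eqref{eqLeaf}.

\paradot{Model dimension}
The model on a tree with $K$ leaves has dimension $K+r-1$. We compute $P[K=k|D]$ for $k\le N$. A leaf has at most one longer adjacent leaf, since there is none on the side of its sibling. So the number of ineligible leaves equals the number of adjacent pairs of unequal length. Taking $F$ to be all cells in \eqref{eqPrior} gives
\[
P[S]=2\cdot4^{-K}\prod_{i<K}\kappa\big(l(J_i)-l(J_{i+1})\big)
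\]
for every finite tree, where $\kappa(0)=1$, $\kappa(\pm1)=2$, and $\kappa=0$ otherwise.

Let $G_{ab}(\zeta)$ be the sum of $(\zeta/4)^K\prod\kappa$ over all finite trees whose first and last leaves have levels $a$ and $b$. Then $G_{00}=\zeta/4$, $G_{a0}=G_{0a}=0$ for $a\ge1$, and
\[
G_{a+1,b+1}=\sum_{c,d}G_{ac}\,\kappa(c-d)\,G_{db}.
\]
Modulo $\zeta^{N+1}$ only indices below $N$ matter. There are no constant terms, so the coefficients can be computed in increasing degree with $N^{O(1)}$ operations.

The tree $S$ arises from $S\cap F$ by attaching subtrees at the leaves outside $F$. Accordingly, give $\Phi_W$ an extra index $b$, the depth below $I_0$ of the last leaf in $I_0$. In the step from $(W',b')$ to $(W,b)$, replace $a_W$ by
\[
\sum_a\kappa\big(l(I_{-1})+b'-l(I_0)-a\big)\,G_{ab}(\zeta).
\]
Allow only $a=b=0$ if $I_0\in F$, omit $\kappa$ at initial windows, and sum over $b$ at final ones. The proof of Lemma~\ref{lemRec} now gives $Z=n!\sum_SP[S]\,\zeta^K\,p(D|S\cap F)$ modulo $\zeta^{N+1}$. By Theorem~\ref{thSep}, the coefficient of $\zeta^k$ is $n!\,p(D)\,P[K=k|D]$.

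\section{CONVERGENCE}\label{secRate}

Now let $D$ be sampled from a density $\dot q$, and write $\E$ for the expectation over $D$. Let $h^2(f,g)=1-\int\sqrt{fg}$ be the squared Hellinger distance, and $\chi^2(\dot q,f)=\int(\dot q-f)^2/f$.

\paradot{Smoothness}
Let $e(J)$ be the error of best uniform approximation of $\dot q$ on $J^+$ by polynomials of degree at most $r$. Call $\dot q$ \emph{$\alpha$-smooth} if, for some $M<\infty$ and some finite $s\ge1$ with $\alpha s>1$,
\begin{equation}\label{eqSmooth}
\sum_{l(J)=l}e(J)^s\le M^s\,2^{-l(\alpha s-1)}\qquad\text{for all }l\ge0 .
\end{equation}
This is a condition of Besov type. By Taylor's theorem, H\"older functions of order $\alpha\le r+1$ have $e(J)=O(|J|^\alpha)$, so they are $\alpha$-smooth. So are functions in the Sobolev space $W^\alpha_s$ with integer $\alpha\le r+1$ and $\alpha s>1$, whose top derivative may be unbounded. For these, $e(J)\le C|J|^{\alpha-1/s}\|\dot q^{(\alpha)}\|_{L^s(J^+)}$, and (E3) gives \eqref{eqSmooth}.

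\begin{theorem}[Adaptive rate]\label{thRate}
Let $0<\alpha\le r+1$. Let $\dot q$ be continuous and positive on $[0,1]$, and $\alpha$-smooth. Then for $n\ge n_0$,
\[
\E\,h^2\big(\dot q,p(\cdot|D)\big)\ \le\ \E\,E\big[h^2(\dot q,q)\,\big|\,D\big]\ \le\ C\Big(\frac{\ln n}n\Big)^{2\alpha/(2\alpha+1)}.
\]
Here $C$ depends only on $r,\alpha,s,M$ and on upper and positive lower bounds for $\dot q$. The threshold $n_0$ depends also on a modulus of continuity of $\dot q$. If $\dot q$ is only assumed square integrable, both expectations tend to zero.
\end{theorem}

The minimax rate for $h^2$ over H\"older balls of densities bounded away from zero is $n^{-2\alpha/(2\alpha+1)}$. The first inequality holds by convexity of $h^2$. For the second we need two lemmas.

\paradot{A lower bound on the evidence}
For a balanced tree $S$ with $K$ leaves and largest leaf level $d$, put
\[
\Lambda_n(S)=K\ln4+(K+r)\ln\big((r+1)2^dn\big).
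\]

\begin{lemma}\label{lemEv}
For every $D$ of size $n\ge1$ and every spline density $f$ on $S$, we have $p(D)\ge e^{-\Lambda_n(S)}f(D)$.
\end{lemma}

\begin{proof}
Given $S$, the likelihood is a nonnegative combination of monomials $\theta^k$ of degree $n$. By the multinomial theorem, $\theta^k\le\prod_jk_j!/n!$ on the whole simplex. On the other hand,
\[
E[\theta^k]=\frac1{n!}\prod_jw_j(w_j+1)\cdots(w_j+k_j-1)\ \ge\ \frac{\prod_jk_j!}{n!}\prod_j\frac{w_j}n .
\]
Hence $p(D|S)\ge f(D)\prod_j(w_j/n)$. Now use $w_j\ge2^{-d}/(r+1)$ and $P[S]\ge4^{-K}$.
\end{proof}

\paradot{From approximation to concentration}
The next proof follows the scheme of \cite{GGV}. It uses Walker's square root argument \cite{Wa} and a stick-breaking sieve as in \cite{STG}.

\begin{lemma}\label{lemConc}
For $0<\delta<1$ there are $C$ and $n_0$, depending only on $r$ and $\delta$, with the following property. Let $n\ge n_0$ and $n^\delta\le t\le n$. If some positive spline density $f$ on a balanced tree $S$ satisfies $n\chi^2(\dot q,f)+\Lambda_n(S)\le t$, then $\E\,E[h^2(\dot q,q)|D]\le Ct/n$.
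\end{lemma}

\begin{proof}
For a set $A$ of densities put $R(A)=\int_Aq(D)/\dot q(D)\,dP(q)$, and let $R=p(D)/\dot q(D)$. Then $P[A|D]=R(A)/R$ and $\E R(A)\le P[A]$. By Lemma~\ref{lemEv},
\[
\E[1/R]\le e^{\Lambda_n(S)}(1+\chi^2(\dot q,f))^n\le e^t.
\]
So $R\ge e^{-2t}$ outside an event of probability at most $e^{-t}$.

\emph{A cover.} Put $k=4\lceil384t\rceil$ and $m=\lceil6t/(\delta\ln n)\rceil$. Lemma~\ref{lemTree}(ii) gives $P[K>k]\le e^{-3t}$. By Sethuraman's representation \cite{Se}, given the tree, $\theta$ is obtained by placing the masses $U_1\cdots U_{i-1}(1-U_i)$, $i\ge1$, on random coordinates, where the $U_i$ are independent and uniform on $[0,1]$. The mass left after $m$ steps satisfies
\[
P[U_1\cdots U_m>1/n]\le\frac{(\ln n)^m}{m!}\le\Big(\frac{e\ln n}m\Big)^m\le n^{-\delta m/2}\le e^{-3t}
\]
for large $n$. Round the first $m$ masses down to multiples of $1/(mn)$. We see that, with prior probability at least $1-2e^{-3t}$, the density $q$ is within $L^1$ distance $2/n$ of one of at most
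\[
4^k(k+r)^m(mn+1)^m\le e^{C_1t}
\]
fixed functions. The three factors count trees, coordinates and rounded masses, and $C_1$ depends only on $r$ and $\delta$. For each of these functions, consider the ball $A$ of all densities within $L^1$ distance $2/n$ of it. Since $h^2\le\frac12\|\cdot\|_1$, its Hellinger diameter is at most $\sqrt{2/n}$.

\emph{Far balls.} Put $\epsilon^2=(C_1+2)t/n\ge2/n$. Suppose a ball $A$ with $P[A]>0$ contains a density at Hellinger distance more than $2\epsilon$ from $\dot q$. Then all its members are at distance more than $\epsilon$. We have $R(A)=P[A]\prod_if_i(x^i)/\dot q(x^i)$, where $f_i$ is the predictive density given $x^1,\dots,x^{i-1}$ under the prior restricted to $A$. By convexity of the norm, $f_i\in A$. Integrating out $x^n,\dots,x^1$ in turn gives $\E\sqrt{R(A)}\le e^{-n\epsilon^2}$.

On the event $R\ge e^{-2t}$, use $P[A|D]\le\sqrt{P[A|D]}\le e^t\sqrt{R(A)}$ for these balls, and $P[A|D]\le e^{2t}R(A)$ for the set $A$ of uncovered densities. This gives
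\[
\E\,P[h(\dot q,q)>2\epsilon\,|\,D]\le e^{-t}+e^{C_1t+t-n\epsilon^2}+2e^{-t}=4e^{-t}.
\]
As $h\le1$, the required expectation is at most $4\epsilon^2+4e^{-t}\le Ct/n$.
\end{proof}

\paradot{Proof of Theorem~\ref{thRate}}
We split wherever the local error is large, following Birman and Solomyak \cite{BiS}. For small $\eta>0$ and an integer $l_0$ fixed below, let
\[
S=\{J:\ l(J)<l_0\ \text{ or }\ e(J)>\eta\}.
\]
By (E2), $S$ is closed. By \eqref{eqSmooth} and $\alpha s>1$, its depth is at most $l_0+C\ln(1/\eta)$, and
\[
|S|\le2^{l_0}+\sum_{l\ge0}\min\big\{2^l,\ (M/\eta)^s2^{-l(\alpha s-1)}\big\}\le2^{l_0}+C\eta^{-1/\alpha}.
\]
The last step sums two geometric series that meet at $2^l=(M/\eta)^{1/\alpha}$. Every leaf $J$ has $l(J)\ge l_0$ and $e(J)\le\eta$.

By de Boor's theorem \cite{dB76}, for any knots there are linear functionals $\lambda_j$ with $\lambda_jB_i=\delta_{ij}$ such that $|\lambda_jg|$ is at most $C_r$ times the supremum of $|g|$ on the support of $B_j$. The constant $C_r$ depends only on $r$. The operator $Qg=\sum_j(\lambda_jg)B_j$ reproduces polynomials of degree at most $r$. By (E1), on each leaf $J$,
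\[
|\dot q-Q\dot q|\le(1+C_r)e(J)\le(1+C_r)\eta .
\]
Let $\dot q\ge\beta>0$. Choose $l_0$ so that $\dot q$ oscillates by at most $\beta/(2C_r)$ on intervals of length $(r+1)2^{-l_0}$. Since $\lambda_j1=1$, we get $\lambda_j\dot q\ge\beta/2$ for all $j$. Hence $f=Q\dot q/\!\int Q\dot q$ is a spline density on $S$. For small $\eta$ it satisfies $f\ge\beta/4$ and $\|f-\dot q\|_\infty\le C\eta$, so $\chi^2(\dot q,f)\le C\eta^2$.

Take $\eta=(\ln n/n)^{\alpha/(2\alpha+1)}$, so that $\eta^{-1/\alpha}\ln n=n\eta^2$. For large $n$ we have $2^{l_0}\le\eta^{-1/\alpha}$, and then $n\chi^2(\dot q,f)+\Lambda_n(S)\le Cn\eta^2$. Lemma~\ref{lemConc} with $\delta=1/(2\alpha+1)$ gives the rate.

Finally let $\dot q\in L^2$. For small $\tau>0$, choose a Lipschitz density $g$ with $\|g-\dot q\|_2\le\tau$. Then $g_\tau=(1-\tau)g+\tau$ has $\chi^2(\dot q,g_\tau)\le\|\dot q-g_\tau\|_2^2/\tau$, which tends to zero with $\tau$. By the construction above, $g_\tau$ is a uniform limit of spline densities. So for each $\gamma\in(0,\frac12)$ some fixed positive spline density has $\chi^2(\dot q,f)\le\gamma$. Apply Lemma~\ref{lemConc} with $\delta=\frac12$ and $t=2\gamma n$, and let first $n\to\infty$ and then $\gamma\to0$. \qed

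\section{THE ALGORITHM}\label{secAlg}

\paradot{What it computes}
We count arithmetic operations and comparisons at unit cost, with the roots of unity for the fast Fourier transform available. In (c), uniform and Gamma variates also have unit cost. Put
\[
T(n,L)=\begin{cases}nL\log n&\text{for }r=1,\\ n^{r+1}L\log n&\text{for }r\ge2.\end{cases}
\]

\begin{theorem}[Fast exact inference]\label{thAlg}
Fix $r\ge1$. Let $D$ consist of $n\ge2$ distinct points of $[0,1)$ with smallest gap $\Delta$, and let $L=\log_2(2/\Delta)$. In the spline tree model with unbounded depth, the following can be obtained exactly.
\begin{enumerate}
\item[(a)] The evidence $p(D)$, in $O(T(n,L))$ operations.
\item[(b)] The predictive density $p(x|D)$ at $n'$ distinct points outside $D$, in $O(T(n+n',L'))$ operations in total, where $L'$ is defined like $L$ from all $n+n'$ points.
\item[(c)] A draw of $(S,\theta)$ from the posterior, in $O(T(n,L))$ expected operations.
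\item[(d)] The height probabilities $P[\ell(x)=l|D]$ at a given $x$ for all $l\le N$, in $O(T(n,L)+N)$ operations, and the probabilities $P[K=k|D]$ for all $k\le N$, in $O(T(n,L)N^{O(1)})$ operations.
\end{enumerate}
If $D$ is sampled from a density $\dot q\in L^2$, then $\E L\le2\log_2(n\|\dot q\|_2)+3$. The expected cost of (a) and (c) is then $O(n\log^2n)$ for $r=1$, with a constant depending on $\|\dot q\|_2$.
\end{theorem}

\paradot{The SplineTree algorithm}
We spell out (a) for $r=1$. Here $P_W$ depends only on the center $J$. If $u(x)\in[0,1)$ is the relative position of $x$ in $J$ and $n_J=|D\cap J|$, it equals
\[
P_J(y_0,y_1)=\prod_{x\in D\cap J}\big((1-u(x))y_0+u(x)y_1\big)=:\sum_{k=0}^{n_J}b_{J,k}\,y_0^{n_J-k}y_1^k .
\]
A linear function takes the average of its end values at the midpoint, so
\begin{equation}\label{eqMerge}
P_J(y_0,y_1)=P_{J0}\big(y_0,\tfrac{y_0+y_1}2\big)\,P_{J1}\big(\tfrac{y_0+y_1}2,y_1\big).
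\end{equation}

\medskip\noindent{\bf SplineTree$(D)$}
\begin{enumerate}
\item Sort $D$. Build $F=F_D$ and the tree of candidates, level by level. Set $Z=0$.
\item From the bottom up, compute $P_J$ by \eqref{eqMerge} if $J\in F$, and directly otherwise (then $n_J\le1$).
\item Visit the candidates $J$ in preorder. For each window $W=(I,J,I')$:
\begin{itemize}
\item let $\sum_u\psi_uy^u$ be $1$ if $I=\emptyset$, and $\sum_{W'\to W}\Phi_{W'}(y)$ otherwise;
\item let $a=\frac14$ if $J\in F$ and $|I|,|I'|\le|J|$, and $a=\frac12$ otherwise;
\item for $0\le k\le n_J$ compute $\phi_k=a\,b_{J,k}\sum_u\psi_u\,\mu_{u+n_J-k}\big(\frac{|I|+|J|}2\big)$;
\item store $\Phi_W(y)=\sum_k\phi_ky^k$, and if $I'=\emptyset$ add $2\sum_k\phi_k\,\mu_k(|J|/2)$ to $Z$.
\end{itemize}
\item Return $Z/n!$.
\end{enumerate}

\paradot{Proof of Theorem~\ref{thAlg}}
We use three known facts. Polynomials in a fixed number $v$ of variables, of degree at most $d\ge2$ in each, can be multiplied in $O(d^v\log d)$ operations \cite{GG}. The coefficients of a univariate $P(y+1)$ can be obtained from those of $P(y)$ in $O(d\log d)$ operations \cite{ASU}. All first partial derivatives of the output of an arithmetic circuit can be computed at a constant multiple of its cost \cite{BaS}.

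(a) Correctness follows from Lemma~\ref{lemRec} and Theorem~\ref{thSep}. Preorder is admissible because it visits a cell before every cell that lies entirely to its right.

There are $O(L)$ levels with $O(n)$ candidates each. One pass through the sorted data per level finds the candidates, their data and their adjacencies, and hence the windows. Put $\nu_J=2+|D\cap J^+|$. By (E3),
\begin{equation}\label{eqSum}
\sum_{\text{candidates $J$ of level }l}\nu_J=O(n).
\end{equation}
By Lemma~\ref{lemRec} and (E1), the polynomials $P_W,\Psi_W,\Phi_W$ at a window with center $J$ have degree at most $\nu_J$. The moments needed there cost $O(\nu_J)$, since $\mu_{k+1}(w)=(1+k/w)\mu_k(w)$.

Let $r=1$. Each factor in \eqref{eqMerge} is homogeneous, so we may set $y_0=1$ in the first and $y_1=1$ in the second to find its coefficients. Each is then a scaling and a shift of a known univariate polynomial. One multiplication gives $P_J$. In step 3, the sums $\sum_u\psi_u\mu_{u+v}$ for $0\le v\le n_J$ are coefficients of the single product
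\[
\Big(\sum_u\psi_uy^{\nu_J-u}\Big)\Big(\sum_{i\le2\nu_J}\mu_iy^i\Big).
\]
So a candidate costs $O(\nu_J\log\nu_J)$, and \eqref{eqSum} gives a total of $O(nL\log n)$.

Let $r\ge2$. Compute $P_W$ by multiplying its linear factors in pairs, then the results in pairs, and so on. The round with degree $d$ costs $O(\nu_Jd^r\log\nu_J)$, so all rounds together cost $O(\nu_J^{r+1}\log\nu_J)$. The same bound covers \eqref{eqRec}. By \eqref{eqSum}, the sum of $\nu_J^{r+1}$ over one level is $O(n^{r+1})$.

(b) Take for $F$ the crowded family of all $n+n'$ points. Theorem~\ref{thSep} then applies to $D$ and to each $(D,x)$. The variables $\varepsilon_{W,k}$ raise the degrees in $y_0,\dots,y_r$ by at most $r+1$. For $r=1$ the modified $P_W$ is a sum of two homogeneous polynomials, each treated as in step 3. So $Z(\varepsilon)$ is computed by a circuit of size $O(T(n+n',L'))$, and so is its gradient. Each sum \eqref{eqPred} has $O(L')$ terms.

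(c) Draw $S\cap F_D$ by tracing back. A step chooses among $O(\nu_J^{r+1})$ terms, because the current monomial, the monomial of $\Phi_{W'}$ and the exponent of $y_0$ determine the monomial of $P_W$. For $r=1$ there are only $O(\nu_J)$ terms, as $P_W$ is homogeneous. Complete the tree by tossing the coins outside $F_D$ as they are needed. By Theorem~\ref{thSep}, $S$ has its posterior law. The branching bound of Lemma~\ref{lemTree}(ii), started at each leaf of $S\cap F_D$ outside $F_D$, shows that $S$ has $O(nL)$ leaves in expectation.

Now run \eqref{eqRec} on the single path of $S$, trace back to get the exponents $k$, and draw $\theta\sim\mathrm{Dirichlet}(w+k)$. The degree bounds of Lemma~\ref{lemRec} sum to $O(n)$ along this path. Computing each $P_W$ by pairwise products, this step costs $O(K+n\log^2n)$ for $r=1$ and $O(K+n^{r+1}\log n)$ otherwise. Since $L\ge\log_2n$, the bound follows.

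(d) The $O(N)$ candidates added for the height are not crowded, so each costs $O(1)$. One gradient gives all the quantities \eqref{eqLeaf}. For $K$, the extra index and the arithmetic modulo $\zeta^{N+1}$ multiply the cost of (a) by a polynomial in $N$.

For the last claim, $2\dot q(x)\dot q(x')\le\dot q(x)^2+\dot q(x')^2$ shows that two independent points are within distance $u$ with probability at most $2u\|\dot q\|_2^2$. Hence $L\ge y$ has probability at most $2n^2\|\dot q\|_2^2\,2^{-y}$. Integrating the minimum of this bound and $1$ over $y$ gives the result. \qed

\paradot{Remarks}
For rational data the evidence is rational, being a finite sum of rational terms. The theorem counts exact arithmetic operations. It does not bound bit complexity or the rounding error of a floating point Fourier transform. For $r=1$, schoolbook multiplication and shifts cost $O(n^2L)$ in total, and they need no subtraction once the linear factors are formed.

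\paradot{Example}
Let $r=1$ and $D=(0)$. The only B-spline that is positive at $0$ is $B_1$. A leftmost cell is eligible as soon as its parent is split, so the first leaf has level $l$ with probability $2^{-l-1}$. In that case $B_1(x)=(1-2^lx)_+$ and $w_1=2^{-l-1}$. Since $p(D)=1$, formula \eqref{eqCum} gives
\[
p(x|D)=\frac12+\frac12\sum_{l\ge0}(1-2^lx)_+ .
\]
This density is continuous on $(0,1)$. For each $x>0$ only finitely many levels contribute, as Theorem~\ref{thSep} predicts. At $x=0$ the sum diverges, so tied data can have infinite evidence.

\section{DISCUSSION}\label{secDisc}

Exact inference over infinitely many trees does not require independent subtrees. Balance, together with Dirichlet parameters equal to the integrals of the B-splines, makes the evidence depend on only $O(nL)$ splitting decisions. The sum over these decisions is a sum over paths, along which one polynomial carries all the dependence. For continuous piecewise linear densities this polynomial has one variable, and each step is a convolution.

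Some features of Hutter's model are not retained. The total Dirichlet mass in a cell shrinks with its length, so the prior is not scale invariant. We obtain exact probabilities for the height and the dimension, but no closed form for their means. Ties are excluded, and with them the posterior variance of $q(x)$ at a single point. Covariances at two distinct points outside $D$ follow from (a).

Three questions remain open. Can the cost be made nearly linear for $r\ge2$? Can a scale invariant prior on continuous densities be treated equally fast? Is there an analogue in two dimensions, where a sweep must carry an unbounded number of coefficients?

\end{document}
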